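# Orders of elimination determine the information in ordinary differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only part of a system of ordinary differential equations (ODEs) is observed, the regression function obeys a higher order equation. Algebraic rank tests decide whether its parameters are identifiable, but not how many observations are needed. We prove that the orders of differentiation at which these tests gain rank control the Fisher information from above and below. This holds at typical parameters of polynomial systems with rational coefficients, with constants free of the dimension and of the network. Suppose that one state is observed and that the initial values are unknown. Then all linear systems of large rank have the same spectrum to first order, the $k$th eigenvalue being $k^{-(2+o(1))k}$. Hence $n$ observations resolve $(1+o(1))\log n/(2\log\log n)$ parameter combinations. For nonlinear systems the eigenvalues lie between $k^{-Ck}$ and $e^{-ck}$, and both orders occur. In every locally identifiable model with $p$ unknowns, the posterior is close to a finite normal mixture once $n\ge\exp(Cp^2\log p)$. For linear systems $n\ge\exp(Cp^2)$ suffices, and this is sharp.

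## 1. Introduction

Suppose that $Y=f_\theta(X)+\varepsilon$ is observed at $n$ times $X\in[0,1]$. Here $f_\theta$ is one coordinate of the solution of a system of ODEs, and $\theta\in\mathbb R^p$ collects the unknown rates and initial values. Eliminating the other coordinates leaves a higher order equation. For instance, the glucose–hormone system under constant infusion,
$$x_1'=-\vartheta_1x_1-\vartheta_2x_2+1,\qquad x_2'=\vartheta_4x_1-\vartheta_3x_2,$$
gives for $f=x_1$ the equation
$$f''+(\vartheta_1+\vartheta_3)f'+(\vartheta_1\vartheta_3+\vartheta_2\vartheta_4)f=\vartheta_3 .$$

Bhaumik and Ghosal (2017b) proved Bernstein–von Mises theorems for such models. Their work followed first order results of Brunel (2008), Gugushvili and Klaassen (2012) and Bhaumik and Ghosal (2015, 2017a). In this theory the model is fixed, an information matrix is taken to be nonsingular, and $n\to\infty$. It leaves open how much can be learned from a given sample, and how large $n$ must be as the order grows.

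Two lines of research bear on these questions. Structural identifiability concerns noise-free data and can be decided algebraically (Hermann and Krener, 1977; Pohjanpalo, 1978; Sedoglavic, 2002; Hong et al., 2020). Practical identifiability concerns noisy data and is usually assessed numerically, one model at a time (Raue et al., 2009). Numerical studies find Fisher eigenvalues that are spread roughly evenly on the logarithmic scale, a phenomenon called sloppiness (Gutenkunst et al., 2007). Tönsing et al. (2014) discuss the role of the design in it.

Waterfall et al. (2006) proposed that sloppy models form a universality class, and analyzed permutation-symmetric models with nearly equal parameters. Transtrum et al. (2010) and Quinn et al. (2019) used polynomial approximation to bound the widths of the set of model predictions from above. Such arguments cannot show that any information is present. Quantitative bounds in the other direction are known for linear systems. Seidman (1988) treated a fixed system on a shrinking time window. Tsiamis and Pappas (2021) obtained a sample size exponential in the controllability index for stochastic discrete-time systems, assuming a lower bound on the distance to uncontrollability.

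We prove lower bounds for general polynomial systems without assuming any quantitative nondegeneracy. To our knowledge they are the first of this kind. For this summary, suppose that one state is observed and that all initial values are unknown. Let $r$ be the number of structurally identifiable parameter combinations. The following hold at parameters typical for the prior.

1. For $k\le r/2$, the $k$th Fisher eigenvalue satisfies $ck-C\le\log(1/\lambda_k)\le Ck\log(k+1)$. For linear systems $\log(1/\lambda_k)\sim 2k\log k$, whatever the network.
2. If $r\ge\log n/\log\log n$, the expected information gained from prior to posterior is at least $(1-o(1))(\log n)^2/(8\log\log n)$. Equality holds for linear systems, and the gain never exceeds $C(\log n)^2$.
3. If $r=p$, a Bernstein–von Mises theorem with finitely many modes holds once $\log n\ge Cp^2\log p$. For linear systems $\log n\ge Cp^2$ suffices. Some linear systems require $\log n\ge cp^2$, and every system requires $\log n\ge cp-C$.

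The theorems also cover several observed states and known initial values.

The lower bounds have an arithmetic source. A rank test certifies that a certain determinant is a nonzero polynomial in $\theta$. This polynomial has controlled degree and denominators, so it cannot be very small on most of the parameter space. An interpolation inequality transfers this fact from derivatives at time zero to the Fisher information.

Section 2 fixes notation and Section 3 defines the orders of elimination. Section 4 describes the model and the prior, and Section 5 the quantities we study. Section 6 states the results, and Section 7 gives examples showing that they are sharp. All proofs are in Section 8.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm. The closed Euclidean ball is $\mathbb B(x,R)$, and $\mathrm{sv}_j(A)$ is the $j$th largest singular value of $A$. Time derivatives are written $f^{(\nu)}$, and $\dot f_\theta=\partial f_\theta/\partial\theta$. We put $\|\phi\|_g^2=\int_0^1\|\phi(t)\|^2g(t)\,dt$ and $[x]_+=\max(x,0)$. The total variation distance is $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

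A solution of a square system of equations is *nondegenerate* if the Jacobian is nonsingular there. By Bézout's theorem, the number of nondegenerate solutions of a polynomial system is at most the product of the degrees. Monomials are ordered lexicographically, starting with the exponent of the first variable.

## 3. Preliminaries of elimination for higher order ODE

Consider a polynomial system with $m$ observed coordinates,
$$z'(t)=V(z(t)),\qquad z(t)\in\mathbb R^d,\qquad f_\theta=(z_1,\dots,z_m).\tag{1}$$
Unknown rates are included as coordinates with $V_i=0$. The vector $\theta$ consists of $p$ of the coordinates of $z(0)$, and the others are known. We call the case $m=1$, $p=d$ the *standard case*. Taking $f,\dots,f^{(q-1)}$ as states shows that (1) contains the higher order equations
$$f^{(q)}=H(f,f^{(1)},\dots,f^{(q-1)},\vartheta)\tag{2}$$
with polynomial $H$.

Let $\mathcal L=\sum_lV_l\,\partial/\partial z_l$. The derivative $a_{i,\nu}(\theta)=f^{(\nu)}_{\theta,i}(0)$ equals $\mathcal L^\nu z_i$ evaluated at $z(0)$, so it is a polynomial in $\theta$. List these polynomials by increasing $\nu$, breaking ties by $i$. Retain a polynomial if its gradient is not a linear combination, with rational function coefficients, of the gradients of its predecessors.

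Call the retained polynomials $\Phi_1,\dots,\Phi_r$. Their orders of differentiation
$$\nu_1\le\nu_2\le\dots\le\nu_r$$
are the *orders of elimination*. They record where the usual rank test gains rank, and $r=p$ means that the model is structurally locally identifiable. Note that $j\le m(\nu_j+1)$. We assume $r\ge1$ and put
$$D_k=\sum_{j\le k}(\nu_j+1).$$

The next fact is classical in observability theory.

**Lemma 1.** *If $p=d$, there are integers $q_1,\dots,q_m\geq 0$ such that $a_{i,\nu}$ is retained exactly when $\nu<q_i$. In the standard case $\nu_j=j-1$.*

Thus in the standard case $r$ is the least order of an autonomous algebraic ODE that is free of $\theta$ and is satisfied by every $f_\theta$. The glucose–hormone system has $p=6$ and $r=5$.

## 4. Model description and prior specification

The data $\mathcal D_n$ consist of $n\ge3$ pairs
$$Y_i=f_\theta(X_i)+\varepsilon_i,\qquad \theta\in\Theta=[0,1]^p .$$
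The $X_i$ have density $g$, the $\varepsilon_i$ are $N(0,\sigma^2I_m)$ with $\sigma$ known, and all are independent. Define the complex neighborhoods
$$\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\tau\},\qquad \Theta^\tau=\Omega^p .$$
We assume the following throughout.

- **(A1)** Each $V_i$ has degree at most $\delta$. Its coefficients and the known initial values lie in $b^{-1}\mathbb Z$. Here $\delta$ and $b$ are positive integers.
- **(A2)** The map $(t,\theta)\mapsto f_\theta(t)$ extends holomorphically to $\Omega\times\Theta^\tau$, and $\|f_\theta(t)\|_\infty\le M$ there.
- **(A3)** The design density satisfies $K^{-1}\le g\le K$. The prior $\Pi$ has a density $\pi=\prod_j\pi_j$, where each $\log\pi_j$ is $K$-Lipschitz on $[0,1]$.

Sharper results hold when the solutions are of exponential type.

- **(E)** $|a_{i,\nu}(\theta)|\le M^{\nu+1}$ for all $i$, $\nu$ and $\theta\in\Theta^\tau$.

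Call (1) *linear* if $V$ is affine in the non-constant coordinates. Its dependence on the rates may be nonlinear.

**Lemma 2.** *Suppose that the absolute values of the coefficients of each $V_i$ sum to at most $L$, and that $\|z(t)\|_\infty\le B$ for $t\in[0,1]$ and $\theta\in\Theta$. Then (A2) holds with $\tau$ and $M$ depending only on $(\delta,L,B)$. If the system is linear, (E) holds in the same sense.*

The general linear equation $f^{(q)}=\sum_{l<q}\vartheta_lf^{(l)}$ with unknown initial values also satisfies (A2) and (E) uniformly in $q$. Indeed, induction gives $|f^{(\nu)}(0)|\le2\cdot3^\nu$ on $\Theta^1$.

The letters $c$ and $C$ denote positive constants that depend only on $(m,\delta,b,\tau,M,K,\sigma)$ and on any subscript shown. **They do not depend on $d$, $p$, $n$ or the structure of $V$.** Limits hold along every sequence of models sharing these seven constants. Probabilities and expectations refer to the joint law of $\theta\sim\Pi$ and $\mathcal D_n$.

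*Remark 1.* Other rational boxes and time windows are handled by rescaling. A Michaelis–Menten term $x/(\vartheta+x)$ with its own constant $\vartheta$ becomes polynomial if we adjoin the state $w=1/(\vartheta+x)$ and use $w(0)$ as the unknown. Some arithmetic condition like (A1) is necessary, since a known coupling could otherwise be arbitrarily close to zero.

## 5. Measures of practical identifiability

We study three quantities.

**Fisher spectrum.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of
$$I(\theta)=\sigma^{-2}\int_0^1\dot f_\theta^T\dot f_\theta\,g\,dt .$$
The number of directions in which the data are locally at least as precise as the prior scale is $p_{\rm eff}(n)=\#\{j:n\lambda_j\ge1\}$.

**Information gain.** Let $\Pi_n$ be the posterior, and let $\mathcal G_n=\mathrm E\,\mathrm{KL}(\Pi_n\|\Pi)$. This is the mutual information of $\theta$ and $\mathcal D_n$. It is a global quantity and is invariant under reparametrization. In a fixed regular model it is asymptotic to $(p/2)\log n$ (Clarke and Barron, 1990).

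**Normal approximation.** Local identifiability allows several parameters to give the same curve, so the appropriate limit is a mixture. Let $\ell$ be the log-likelihood. Given centers $\hat\theta_a\in\Theta$ with nonsingular information, define
$$Q_n=\sum_aw_a\,N\big(\hat\theta_a,(nI(\hat\theta_a))^{-1}\big),\qquad w_a\propto\pi(\hat\theta_a)\,e^{\ell(\hat\theta_a)}\det I(\hat\theta_a)^{-1/2}.\tag{3}$$
For an empty list of centers we read $\|\Pi_n-Q_n\|_{TV}$ as one.

When $r=p$, write $\Phi=(\Phi_1,\dots,\Phi_p)$. Let $\Delta$ be the maximum over $y$ of the number of nondegenerate solutions of $\Phi(\theta)=y$ in $\Theta$.

## 6. Main results

### 6.1 Fisher spectrum

**Theorem 1.**

*(a) For every $\theta\in\Theta$, we have $\lambda_j=0$ for $j>r$ and $\lambda_j\le Ce^{-c\nu_j}$ for $j\le r$. Under (E), $\lambda_j\le C^{\nu_j+1}/(\nu_j!)^2$.*

*(b) Let $\epsilon>0$, $u\ge1$ and $k\le r$. With probability at least $1-e^{-u}$,*
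$$\sum_{j\le k}\log\frac1{\lambda_j}\le(2+\epsilon)\sum_{j\le k}\log\nu_j!+C_\epsilon uD_k .$$

Part (a) is an approximation bound in the spirit of Quinn et al. (2019). The main assertion is (b). Under (E) the two parts agree to leading order, so a parameter combination that first appears in the $\nu$th derivative costs, on geometric average, about $(\nu!)^2$ observations.

Put $k_n=\log n/(2\log\log n)$.

**Corollary 1.** *Consider the standard case.*

*(a) For $k\le(r+1)/2$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$e^{-Ck(u+\log k)}\le\lambda_k\le Ce^{-ck}.$$
*With probability tending to one, $c\min(r,k_n)\le p_{\rm eff}(n)\le\min(r,C\log n)$.*

*(b) Assume (E). If $k\to\infty$ with $\limsup k/r<1$, and $n\to\infty$, then in probability*
$$\frac{\log(1/\lambda_k)}{2k\log k}\to1,\qquad\frac{p_{\rm eff}(n)}{\min(r,k_n)}\to1 .$$

*Remark 2.* The lower bounds cannot hold at every parameter, because a rate may vanish or the system may start at an equilibrium. Part (b) proves a form of the universality proposed by Waterfall et al. (2006). It also shows that, for linear systems, the spacing of the log-eigenvalues is not constant. On average it grows like $2\log k$.

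### 6.2 Information gain

**Theorem 2.** *For every $\epsilon\in(0,1/2)$,*
$$\sum_{j\le r}\Big[\big(\tfrac12-\epsilon\big)\log n-\log\nu_j!-C_\epsilon(\nu_j+1)\Big]_+\le\mathcal G_n\le C(\log n)^2 .$$
*Under (E), $\mathcal G_n\le(m+o(1))(\log n)^2/(8\log\log n)$.*

**Corollary 2.** *In the standard case with $r\ge2k_n$,*
$$\liminf_{n\to\infty}\frac{8\log\log n}{(\log n)^2}\,\mathcal G_n\ge1 .$$
*Under (E) the limit exists and equals one.*

Neither result requires identifiability or any upper bound on $p$.

### 6.3 Normal approximation

**Theorem 3.** *Let $r=p$ and put $S=D_p+\sum_{j\le p}\log\nu_j!$. Under (E), put instead $S=D_p+\log\nu_p!$.*

*(a) Let $u\ge1$ and $\log n\ge CuS$. From the data one can select at most $\Delta\le\prod_j\delta(\nu_j+1)$ local maximizers $\hat\theta_a$ of $\ell$ such that*
$$\mathrm E\|\Pi_n-Q_n\|_{TV}\le3e^{-u},\qquad \Pr\Big(\min_a\|\hat\theta_a-\theta\|>n^{-2/5}\Big)\le3e^{-u}.$$

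*(b) For every $n$, all data and every choice of centers and weights,*
$$\|\Pi_n-Q_n\|_{TV}\ge1-\big(np\sup\nolimits_\Theta\lambda_p\big)^{1/2}\ge1-C\sqrt n\,e^{-c\nu_p}.$$

In the standard case $S$ is of order $p^2\log(p+1)$, and of order $p^2$ under (E). Markov's inequality gives a frequentist form of (a). Outside a set of true values $\theta_0$ of prior mass at most $3e^{-u/2}$, we have $\mathrm E_{\theta_0}\|\Pi_n-Q_n\|_{TV}\le e^{-u/2}$.

**Corollary 3.** *In (2), let $H$ be affine in $\vartheta$, let the initial values be unknown, and let $r=p$. Then $\Delta=1$, so Theorem 3(a) holds with a single normal law.*

*Remark 3.* Corollary 3 covers the van der Pol equation and the general linear equation. For other globally identifiable models, we do not claim that the mixture has already collapsed to one component at this sample size.

## 7. Examples

Each of the following families satisfies (A1) and the hypotheses of Lemma 2 with absolute constants.

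**A binary cascade.** Let $z_j'=\frac12z_{2j}z_{2j+1}$ for $j\le N$, and $z_j'=0$ for $N<j\le2N+1$. We observe $z_1$, and all $p=2N+1$ initial values are unknown.

**A slow mode behind adapting stages.** For $1\le j\le N$, let
$$x_0'=x_N,\qquad x_j'=\tfrac12x_{j-1}-x_j,\qquad y_j'=y_{j-1}-\tilde y_j,\qquad\tilde y_j'=y_j,$$
where $y_0=x_0$. We observe $y_N$, and all $p=3N+1$ initial values are unknown. This system is linear. It was suggested by the integer matrices with very small eigenvalue gaps of Abrams et al. (2022).

**Two competing chains.** For $1\le j\le p$, let
$$y_j'=y_{\lfloor(j-1)/2\rfloor}\,y_{\lceil(j-1)/2\rceil},\qquad\tilde y_j'=\tilde y_{j-1},\qquad x_j'=x_{j+1}+\theta_j\tilde y_j-\theta_{j+1}y_j .$$
Here $y_0=\tilde y_0=1$ and $x_{p+1}=\theta_{p+1}=0$. The states start at zero, and we observe $x_1$.

**Proposition 1.**

*(a) The cascade with $N=2k$ satisfies $\mathrm E\log(1/\lambda_k)\le Ck$. For a suitable $N$ of order $\log n$, it satisfies $\mathcal G_n\ge c(\log n)^2$ for large $n$.*

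*(b) In the other two models, $\theta\mapsto f_\theta$ is linear and injective. The quantity $S$ is of order $p^2$ in the first and $p^2\log(p+1)$ in the second. In both there is $w\in\Theta$ with $\|w\|_\infty=1$ and $\sup_{[0,1]}|f_w|\le Ce^{-cS}$.*

By (a), the gap between $k$ and $k\log k$ in Corollary 1(a) reflects a real difference between models with the same orders of elimination.

In (b) we have $\lambda_p\le Ce^{-cS}$ everywhere. Theorem 3(b) then shows that both values of $S$ in Theorem 3(a) are optimal up to constants. The obstruction applies to every method, since the laws of the data under $0$ and $w$ have Kullback–Leibler divergence at most $Cne^{-cS}$. The last model has known initial values, and we do not know whether the factor $\log p$ is needed in the standard case.

## 8. Proofs

**Proof of Lemma 1.** Here $a_{i,\nu}=\mathcal L^\nu z_i$. By the Jacobian criterion, a polynomial is discarded exactly when it is algebraic over the field generated by its predecessors.

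Suppose that $a_{i,\nu}$ is discarded. Take its minimal polynomial over that field and clear denominators. The derivative of this relation with respect to $a_{i,\nu}$ is nonzero. Applying $\mathcal L$ therefore expresses $a_{i,\nu+1}$ as a rational function of $a_{i,\nu}$, its predecessors, and the images of those predecessors under $\mathcal L$. All of these precede $a_{i,\nu+1}$, so it is discarded as well. ∎

**Proof of Lemma 2.** On the complex polydisc $\|z\|_\infty\le B+1$, the number $\Lambda=\delta L(B+1)^\delta$ bounds both $\|V\|_\infty$ and the Lipschitz constant of $V$ in the maximum norm. Choose $\tau$ with $\tau(e^\Lambda+\Lambda)<1$.

By Gronwall's inequality, the solution from $\theta\in\Theta^\tau$ stays within $\tau e^\Lambda$ of a real solution on $[0,1]$. Picard iteration continues it from each $t_0\in[0,1]$ to the disc $|t-t_0|<\tau$ without leaving the polydisc. These continuations agree on overlaps and are holomorphic in $\theta$. This proves (A2).

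In the linear case the non-constant coordinates solve $x'=Ax+h$. The absolute row sums of $A$ and the entries of $h$ are at most $\Lambda$ in modulus. Hence $\|x^{(\nu)}(0)\|_\infty\le(B+2)\Lambda^\nu$, which gives (E). ∎

Cauchy's estimates and (A2) give
$$\|\partial_\theta^kf_\theta(t)[v_1,\dots,v_k]\|\le C\qquad(0\le k\le3,\ t\in\Omega,\ \theta\in\Theta,\ \|v_i\|\le1).\tag{4}$$
Under (E) they also give $\|\nabla a_{i,\nu}\|\le C^{\nu+1}$ on $\Theta$.

We need two auxiliary inequalities. The first is a stable extrapolation bound of the type studied by Demanet and Townsend (2019).

**Lemma 3.** *For $\alpha\in(0,1)$ there is $s=s(\alpha,\tau)\in(0,1)$ such that every bounded holomorphic $\phi:\Omega\to\mathbb C^m$ satisfies*
$$\Big(\sum_{\nu\ge0}\big\|s^\nu\phi^{(\nu)}(0)/\nu!\big\|^2\Big)^{1/2}\le C_\alpha\|\phi\|_g^\alpha\,\big(\sup\nolimits_\Omega\|\phi\|\big)^{1-\alpha}.$$

**Proof.** By homogeneity assume $\sup_\Omega\|\phi\|=1$, so that $\eta=\|\phi\|_g\in(0,1]$. Let $\mathcal E_R$ be the closed region bounded by the Bernstein ellipse of $[0,1]$ with parameter $R>1$. We use three classical facts; see Trefethen (2013, Chapter 8) for the first.

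- A holomorphic function bounded by one on $\mathcal E_R$ has $j$th Chebyshev coefficient at most $2R^{-j}$ in modulus.
- A polynomial $P$ of degree at most $N$ satisfies $\sup_{\mathcal E_R}|P|\le R^N\sup_{[0,1]}|P|$.
- The same polynomial satisfies $\sup_{[0,1]}|P|\le(N+1)\|P\|_{L_2[0,1]}$.

Fix $\rho>1$ with $\mathcal E_{\rho^2}\subset\Omega$. The Chebyshev truncation $\phi_N$ of degree $N$ satisfies
$$\sup\nolimits_{\mathcal E_\rho}\|\phi-\phi_N\|\le C\rho^{-N}.\tag{5}$$
With $\beta=(1-\alpha)/2$, it follows that
$$\sup\nolimits_{\mathcal E_{\rho^\beta}}\|\phi\|\le C(N+1)\rho^{\beta N}(\eta+\rho^{-N})\le C_\alpha\rho^{2\beta N}(\eta+\rho^{-N}).$$
For the least $N\ge0$ with $\rho^{-N}\le\eta$, the right side is at most $C_\alpha\eta^\alpha$. The region $\mathcal E_{\rho^\beta}$ contains a disc $|t|\le s$. Parseval's identity on the boundary of this disc completes the proof. ∎

The second inequality is a real analogue of the fact that the Mahler measure of a polynomial dominates its leading coefficient (Mahler, 1962). It is related to the inequality of Carbery and Wright (2001). What matters here is that it uses only one coefficient and does not involve the number of variables.

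**Lemma 4.** *Let $\xi_1,\dots,\xi_p$ be independent real variables with densities at most $K'$. Let $P\ne0$ be a polynomial of degree at most $D$, where $D$ is a positive integer. If $\gamma$ is the coefficient of its largest monomial, then*
$$\mathrm E\,|P(\xi)/\gamma|^{-1/(2D)}\le C_0:=1+4K'.$$

**Proof.** For every $w\in\mathbb C$,
$$\mathrm E|\xi_i-w|^{-1/2}\le1+K'\int_{-1}^1|x|^{-1/2}dx=C_0 .$$
Let $Q$ be a monic polynomial in one variable of degree $e\le D$. Factoring $Q$ and applying Hölder's inequality gives $\mathrm E|Q(\xi_i)|^{-1/(2D)}\le C_0^{e/D}$.

Write $P=P^*(\xi_2,\dots,\xi_p)\,\xi_1^{e_1}+\cdots$, where the omitted terms have lower degree in $\xi_1$. Since $P^*\neq0$ almost surely, integration in $\xi_1$ gives
$$\mathrm E|P|^{-1/(2D)}\le C_0^{e_1/D}\,\mathrm E|P^*|^{-1/(2D)}.$$
Repeat this for $P^*$ and the remaining variables. The process ends at the constant $\gamma$. The exponents $e_1,\dots,e_p$ belong to a single monomial of $P$, so their sum is at most $D$. ∎

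**Proof of Theorem 1.** For a unit vector $v\in\mathbb R^p$ let $\phi_v=\dot f_\theta v$. By (4) it is bounded by $C$ on $\Omega$, and $\|\phi_v\|_g^2=\sigma^2v^TI(\theta)v$.

(a) The gradients $\nabla a_{i,\nu}$ with $\nu<\nu_j$ have rank at most $j-1$ over the rational functions, and hence at every point. So there is a subspace of codimension at most $j-1$ on which $\phi_v$ has a zero of order at least $\nu_j$ at $t=0$.

Let $\omega$ map $\Omega$ conformally onto the unit disc, with $\omega(0)=0$. On this subspace, Schwarz's lemma gives
$$\|\phi_v(t)\|\le C|\omega(t)|^{\nu_j}\le Ce^{-c\nu_j},\qquad t\in[0,1].$$
Under (E), the Taylor series gives $\|\phi_v(t)\|\le C^{\nu_j+1}/\nu_j!$ instead. The Courant–Fischer theorem yields both bounds. Likewise $\phi_v\equiv0$ on a subspace of codimension at most $r$.

(b) By induction, $\mathcal L^\nu z_i$ has degree at most $\delta(\nu+1)$ and coefficients in $b^{-\nu}\mathbb Z$. After substituting the known initial values, we get
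$$\deg\Phi_j\le\delta(\nu_j+1),\qquad\Phi_j\in b^{-(\delta+1)(\nu_j+1)}\mathbb Z[\theta].$$

Choose a set $J$ of $k$ coordinates for which
$$P_k=\det(\partial\Phi_j/\partial\theta_l)_{j\le k,\ l\in J}$$
is not the zero polynomial. Its degree is at most $\delta D_k$. Each of its nonzero coefficients has modulus at least $b^{-(\delta+1)D_k}$. Since $\pi_j\le e^K$, Lemma 4 applies. The inequalities of Markov and Jensen then give
$$\Pr\big(\log|P_k|<-CuD_k\big)\le e^{-u},\qquad\mathrm E\log|P_k|\ge-CD_k .\tag{6}$$

Fix $\alpha\in(0,1)$ and take $s$ from Lemma 3. Define
$$\Psi=\big(s^{\nu_j}\Phi_j/\nu_j!\big)_{j\le k},\qquad T=\partial\Psi/\partial\theta .$$
The entries of $Tv$ are distinct members of the list of scaled Taylor coefficients of $\phi_v$. Hence Lemma 3 gives $\|Tv\|\le C_\alpha(v^TI(\theta)v)^{\alpha/2}$ for all unit vectors $v$. By the Courant–Fischer theorem,
$$\mathrm{sv}_j(T)\le C_\alpha\lambda_j^{\alpha/2},\qquad j\le k.\tag{7}$$

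By the Cauchy–Binet formula, $\prod_{j\le k}\mathrm{sv}_j(T)$ is at least the modulus of any $k\times k$ minor of $T$. Therefore
$$\frac\alpha2\sum_{j\le k}\log\frac1{\lambda_j}\le\sum_{j\le k}\log\nu_j!-\log|P_k|+C_\alpha D_k .\tag{8}$$
Take $\alpha=2/(2+\epsilon)$ and use (6). ∎

**Proof of Corollary 1.** Here $\nu_j=j-1$. The upper bounds on $\lambda_k$ and $p_{\rm eff}$ in both parts follow from Theorem 1(a) and Stirling's formula.

(a) Since $\lambda_1\le C$, we have $\prod_{j\le2k-1}\lambda_j\le C^{k-1}\lambda_k^k$. Theorem 1(b) then gives the lower bound on $\lambda_k$. For $p_{\rm eff}$, take $k=\lceil c\min(r,k_n)\rceil$ with $c$ small, and $u=\log\log n$.

(b) Fix $\eta\in(0,1)$. Let $k\le l\le r$ satisfy $l-k+1\ge\eta l$. Apply Theorem 1(b) to the first $l$ eigenvalues with $\epsilon=\eta^2$, and subtract the bounds of Theorem 1(a) for $j<k$. With probability at least $1-e^{-u}$,
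$$(l-k+1)\log\frac1{\lambda_k}\le\sum_{j=k}^l\log\frac1{\lambda_j}\le2(l-k+1)\,l\log l+\eta^2l^2\log l+C_\eta ul^2 .$$
Hence
$$\log(1/\lambda_k)\le(2+\eta)\,l\log l+C_\eta ul .$$

For the first limit, take $l=\lceil k/(1-\eta)\rceil$. This is eventually at most $r$ when $\eta$ is small.

For the second limit, take $l=\min(r,\lfloor(1-\eta)k_n\rfloor)$ and $k=\lceil(1-\eta)l\rceil$. Because $(2+\eta)(1-\eta)<2$, the last bound is eventually below $\log n$. Thus $p_{\rm eff}(n)\ge(1-\eta)l$.

In both cases $u$ may be arbitrarily large and $\eta$ arbitrarily small. ∎

**Proof of Theorem 2.** Let $e_N$ be the supremum over $\theta\in\Theta$ of the error of best uniform approximation of $f_\theta$ on $[0,1]$ by polynomials of degree less than $N$. By (5), $e_N\le Ce^{-cN}$. Under (E), $e_N\le C^{N+1}/N!$.

*Upper bound.* Condition on the design. Let $\Sigma$ be the second moment matrix of the vector $(f_\theta(X_i))_{i\le n}\in\mathbb R^{mn}$. This vector is always within $\sqrt n\,e_N$ of a fixed subspace of dimension at most $mN$. So the $(mN+1)$th eigenvalue of $\Sigma$ is at most $ne_N^2$. Normal laws maximize entropy for given second moments, and therefore
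$$\mathcal G_n\le\tfrac12\,\mathrm E\log\det(I_{mn}+\sigma^{-2}\Sigma)\le\frac m2\sum_{N\ge0}\log(1+ne_N^2/\sigma^2).$$
This is at most $C(\log n)^2$.

Under (E), the same sum is at most
$$m\sum_{N\ge0}\big[\tfrac12\log n-\log N!+C(N+1)\big]_++C\log n .$$
For every fixed real $C'$, Stirling's formula gives
$$\sum_{N\ge0}\big[A-\log N!+C'(N+1)\big]_+\sim\frac{A^2}{2\log A}\qquad(A\to\infty),\tag{9}$$
and the positive terms end at $N\sim A/\log A$. Taking $A=\frac12\log n$ proves the claim.

*Lower bound.* Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for $g$. Estimate the first $N$ coefficients of $f_\theta$ by $n^{-1}\sum_iY_i\varphi_j(X_i)$. The resulting estimator has squared $\|\cdot\|_g$-risk at most $CN/n+e_N^2$. For a suitable $N$ this is at most $C\log n/n$.

The posterior mean $\bar f$ has no larger Bayes risk, and it is holomorphic and bounded on $\Omega$. Let $\hat\Psi=\mathrm E(\Psi\mid\mathcal D_n)$. Lemma 3 applied to $f_\theta-\bar f$, followed by Jensen's inequality, gives
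$$\mathrm E\|\Psi-\hat\Psi\|^2\le C_\alpha(\log n/n)^\alpha .\tag{10}$$
Take $\alpha=1-\epsilon$, and write $h$ for differential entropy. The normal entropy bound yields
$$h(\Psi\mid\mathcal D_n)\le-k\big(\tfrac12-\epsilon\big)\log n+C_\epsilon k .$$

Next condition on the coordinates of $\theta$ outside $J$. Almost surely, the map $\theta_J\mapsto\Psi$ has an almost everywhere nonzero Jacobian, of modulus
$$\mathcal J=|P_k|\prod_{j\le k}s^{\nu_j}/\nu_j! .$$
So $\Psi$ has a conditional density $\psi$. Let $\pi_J$ be the density of $\theta_J$. The area formula and Bézout's theorem give
$$\mathrm E\Big[\frac{\psi(\Psi)\,\mathcal J}{\pi_J(\theta_J)}\,\Big|\,\theta_{J^c}\Big]=\int\psi(y)\,\#\{\text{nondegenerate preimages of }y\}\,dy\le\prod_{j\le k}\delta(\nu_j+1).$$
By Jensen's inequality,
$$h(\Psi)\ge h(\Psi\mid\theta_{J^c})\ge\mathrm E\log\mathcal J-CD_k .$$
The entropy $h(\Psi)$ is finite, by (6) and the boundedness of $\Psi$. Since $\mathcal G_n\ge h(\Psi)-h(\Psi\mid\mathcal D_n)$, we obtain
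$$\mathcal G_n\ge k\big(\tfrac12-\epsilon\big)\log n-\sum_{j\le k}\log\nu_j!+\mathrm E\log|P_k|-C_\epsilon D_k .\tag{11}$$
Insert (6). The resulting summands are nonincreasing in $j$, so we may take $k$ to be the number of positive ones. ∎

**Proof of Corollary 2.** Apply (9) with $A=(\frac12-\epsilon)\log n$. For large $n$, all positive terms have index below $2k_n\le r$. Then let $\epsilon\to0$. Under (E), Theorem 2 provides the matching upper bound. ∎

**Proof of Theorem 3.** (a) The bound on $\Delta$ is Bézout's. Take $k=p$ and $\alpha=1/2$ in the definitions of $\Psi$ and $T$. By (4) and Lemma 3, $\|T\|\le C$, and both $T$ and $I$ are $C$-Lipschitz on $\Theta$.

*Step 1: well conditioned parameters.* By (6), $|P_p|\ge e^{-CuD_p}$ with probability at least $1-e^{-u}$. On this event,
$$\mathrm{sv}_p(T)\ge|\det T|/C^{p-1}\ge e^{-CuS}$$
for the general value of $S$.

Under (E), Hadamard's inequality bounds each cofactor of $\partial\Phi/\partial\theta$ by $C^{D_p}$. Hence
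$$\mathrm{sv}_p(T)\ge\frac{s^{\nu_p}}{\nu_p!}\cdot\frac{|P_p|}{pC^{D_p}}\ge e^{-CuS}$$
for the smaller value of $S$. In either case $\lambda_p\ge c\,\mathrm{sv}_p(T)^4$, by (7).

Put $\kappa=e^{-C_1uS}$ with $C_1$ large, and define
$$\Theta_\kappa=\{\theta\in[\kappa,1-\kappa]^p:\ \mathrm{sv}_p(T)\ge\kappa,\ \lambda_p\ge\kappa\}.$$
Since $S\ge p$, we have $\Pi(\Theta_\kappa)\ge1-2e^{-u}$. We may also assume that $1/\kappa$ exceeds $p$ and each of the finitely many constants used below.

We prove the assertion for $n\ge\kappa^{-100}$. Set $R=n^{-1/6}$ and $\varrho=n^{-2/5}$.

*Step 2: a set of high posterior mass.* Let $\mathcal A$ be the set of $\theta\in\Theta_\kappa$ such that
$$\|\nabla\ell(\theta)\|\le\sqrt n\,\kappa^{-2},\qquad\|\nabla^2\ell(\theta)+nI(\theta)\|\le\sqrt n\,\kappa^{-2},\qquad\|\Psi(\theta)-\hat\Psi\|\le n^{-1/5}.$$
If $\sum_i\|Y_i\|>n/\kappa$, let $\mathcal A$ be empty instead. This set depends only on the data.

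At the true parameter, $\nabla\ell$ and $\nabla^2\ell+nI$ are sums of $n$ independent centered terms. By (4), the entries of these terms have variance at most $C$. Markov's inequality and (10) give
$$\mathrm E\,\Pi_n(\mathcal A^c)=\Pr(\theta\notin\mathcal A)\le2e^{-u}+Cp^2\kappa^4+Cn^{-1/10}\sqrt{\log n}+C\kappa\le2e^{-u}+C\kappa.\tag{12}$$
If $\mathcal A$ is nonempty, (4) also bounds the third derivative of $\ell$ on $\Theta$, as a trilinear form, by $C(n+\sum_i\|Y_i\|)\le n\kappa^{-2}$.

*Step 3: the centers.* Let $\theta\in\mathcal A$. The ball $\mathbb B(\theta,3R)$ lies in $\Theta$. On this ball the least eigenvalue of $-\nabla^2\ell$ is at least
$$n\kappa-\sqrt n\,\kappa^{-2}-3Rn\kappa^{-2}\ge n\kappa/2 .$$
The maximizer $\hat\theta(\theta)$ of $\ell$ on the ball therefore satisfies
$$\|\hat\theta(\theta)-\theta\|\le\frac{4\|\nabla\ell(\theta)\|}{n\kappa}\le4n^{-1/2}\kappa^{-3}\le\varrho .$$
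It is an interior point, and it is the only critical point in the ball. We take the distinct points $\hat\theta(\theta)$, $\theta\in\mathcal A$, as the centers.

To count them, consider the map $x\mapsto x-T(\theta)^{-1}(\Psi(x)-\hat\Psi)$ on $\mathbb B(\theta,R)$. Its Lipschitz constant is at most $CR/\kappa\le1/2$, and it moves $\theta$ by at most $n^{-1/5}/\kappa\le R/2$. It thus has a fixed point, which is a nondegenerate solution of $\Psi(x)=\hat\Psi$.

Suppose that $\theta,\theta'\in\mathcal A$ lead to the same solution. Then $\|\theta-\theta'\|\le2R$, so $\hat\theta(\theta')$ lies in $\mathbb B(\theta,3R)$ and equals $\hat\theta(\theta)$. Hence there are at most $\Delta$ centers.

Distinct centers are more than $3R-\varrho$ apart. So the balls $\mathbb B_a=\mathbb B(\hat\theta_a,\varrho)$ are disjoint, and their union $U$ contains $\mathcal A$. Together with (12), this proves the second assertion of (a).

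*Step 4: the approximation.* Each $\mathbb B_a$ lies within distance $2\varrho$ of a point of $\mathcal A$. For $x\in\mathbb B_a$, therefore,
$$\|\nabla^2\ell(x)+nI(\hat\theta_a)\|\le\sqrt n\,\kappa^{-2}+2\varrho n\kappa^{-2}+Cn\varrho\le4n^{3/5}\kappa^{-2}.$$
Taylor's formula gives
$$\Big|\ell(x)-\ell(\hat\theta_a)+\frac n2(x-\hat\theta_a)^TI(\hat\theta_a)(x-\hat\theta_a)\Big|\le2n^{-1/5}\kappa^{-2}\le\kappa .$$
Also $|\log\pi(x)-\log\pi(\hat\theta_a)|\le K\sqrt p\,\varrho\le\kappa$.

The least eigenvalue of $I(\hat\theta_a)$ is at least $\kappa/2$. So the $a$th normal law in (3) puts mass at most $2p/(n\kappa\varrho^2)\le\kappa$ outside $\mathbb B_a$.

Restrict each term of (3) to its own ball and renormalize the sum. This changes $Q_n$ by at most $\kappa$ in total variation. By the choice of weights, the new density is within a factor $e^{\pm4\kappa}$ of the density of $\Pi_n(\cdot\mid U)$. Consequently
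$$\|\Pi_n-Q_n\|_{TV}\le\Pi_n(\mathcal A^c)+5\kappa .$$
This also holds when $\mathcal A$ is empty. Take expectations and use (12).

(b) In the direction of the last eigenvector of $I(\hat\theta_a)$, the $a$th normal law has variance $1/(n\lambda_p(\hat\theta_a))$. The width of $\Theta$ in that direction is at most $\sqrt p$. Thus $Q_n(\Theta)\le(np\sup_\Theta\lambda_p)^{1/2}$, whereas $\Pi_n(\Theta)=1$. The last inequality follows from Theorem 1(a) and $p\le m(\nu_p+1)$. ∎

**Proof of Corollary 3.** By Lemma 1, $\Phi=(f(0),\dots,f^{(p-1)}(0))$. Differentiate (2) $i$ times. This expresses $f^{(q+i)}(0)$ as an affine function of $\vartheta$ whose coefficients are polynomials in the lower derivatives at zero.

By induction on $i$, the equation $\Phi(\theta)=y$ holds exactly when the initial values are the first $q$ entries of $y$ and $\vartheta$ solves a linear system determined by $y$. The solution set in $\mathbb R^p$ is therefore empty or an affine space. It has at most one isolated point. ∎

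**Proof of Proposition 1.** (a) Comparison with $x'=x^2/2$ shows that $0\le z_j\le2$ on $[0,1]$.

Regard $2j$ and $2j+1$ as the children of $j$. For a subtree $\mathcal T\subset\{1,\dots,N\}$ rooted at $1$, let $\partial\mathcal T$ be the set of children of its members that lie outside it. Put $\partial\emptyset=\{1\}$. Let $e(\mathcal T)$ count the orderings of $\mathcal T$ in which parents precede children. Induction gives
$$a_{1,\nu}=2^{-\nu}\sum_{|\mathcal T|=\nu}e(\mathcal T)\prod_{l\in\partial\mathcal T}\theta_l,\qquad0\le\nu\le N.$$

The tree $\mathcal T_\nu=\{1,\dots,\nu\}$ has $\partial\mathcal T_\nu=\{\nu+1,\dots,2\nu+1\}$. Any other tree of size $\nu$ omits some index $j\le\nu$, and the least such index lies in its boundary. So $\mathcal T_\nu$ alone gives the smallest monomial of $a_{1,\nu}$.

Let $P=\det(\partial a_{1,\nu}/\partial\theta_l)$, where $0\le\nu\le N$ and $1\le l\le N+1$. Multiply column $l$ by $\theta_l$, and expand the determinant by linearity in the rows. The smallest possible monomial comes from choosing $\mathcal T_\nu$ in row $\nu$ for every $\nu$. The corresponding incidence matrix, with entries $1\{l\in\partial\mathcal T_\nu\}$, is triangular with unit diagonal. Hence the smallest monomial of $P$ has coefficient
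$$\gamma=\prod_{\nu\le N}2^{-\nu}e(\mathcal T_\nu).$$

The hook formula for trees (Knuth, 1973, Section 5.1.4) states that $e(\mathcal T_\nu)=\nu!/\prod_jh_j$. Here $h_j$ is the size of the subtree of $\mathcal T_\nu$ rooted at $j$. Since $h_j\le2\nu/j$, we get $e(\mathcal T_\nu)\ge\nu!\,(2e)^{-\nu}$.

The polynomial $P$ has degree at most $N+1$ in each variable. Put $\xi_l=1/\theta_l$; these variables are independent, with densities at most $e^K$. Then $P(\theta)\prod_l\xi_l^{N+1}$ is a polynomial in $\xi$ of degree at most $p(N+1)$, and its largest monomial has coefficient $\gamma$. Lemma 4 and $\mathrm E\log\theta_l\ge-C$ give
$$\mathrm E\log|P|\ge\sum_{\nu\le N}\log\nu!-CN^2 .$$

Use $P$ as the minor $P_{N+1}$ in (8) and (11). The factorials cancel, leaving
$$\mathrm E\sum_{j\le N+1}\log\frac1{\lambda_j}\le CN^2,\qquad\mathcal G_n\ge\frac N4\log n-CN^2 .$$
The first claim follows as in Corollary 1(a). For the second, take $N$ to be a small multiple of $\log n$.

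(b) *The slow mode.* The map $\theta\mapsto f_\theta$ is linear. Suppose that $y_N\equiv0$. If $y_j$ is a polynomial in $t$, then so are $\tilde y_j$ and $y_{j-1}=y_j'+\tilde y_j$. Thus all the $y_j$, including $y_0=x_0$, are polynomials.

The equations give $x_0=2^N(1+d/dt)^Nx_0'$. Comparing degrees forces $x_0=0$, and then every $x_j=0$. Next, $y_j''+y_j=y_{j-1}'$ forces $y_j=\tilde y_j=0$ successively. So the map is injective, $r=p$, and $S$ is of order $p^2$.

The equation $\mu=(2+2\mu)^{-N}$ has a root $\mu\in(0,2^{-N})$. The vector $w$ with entries
$$x_j=(2+2\mu)^{-j},\qquad y_j=\Big(\frac\mu{1+\mu^2}\Big)^j,\qquad\tilde y_j=\frac{y_{j-1}}{1+\mu^2}$$
is an eigenvector of the system with eigenvalue $\mu$. It lies in $\Theta$ and has $x_0=1$. Its output satisfies $|f_w(t)|\le e^{\mu t}\mu^N\le e\,2^{-N^2}$ on $[0,1]$.

*The competing chains.* We have $\tilde y_j=t^j/j!$ and $y_j=c_jt^j$. Here $c_0=1$ and $c_j=c_ic_{i'}/j$, where $i=\lfloor(j-1)/2\rfloor$ and $i'=j-1-i$.

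Induction gives $1/j!\le c_j\le1$, so all states are bounded by $e$. Since $(i+1)(i'+1)\ge j(j+2)/4$, induction also gives $c_j\ge(j+1)4^{-j}$. Repeated integration yields
$$f_\theta(t)=\sum_{j=1}^p\big(\theta_j-j!\,c_j\,\theta_{j+1}\big)\frac{t^{2j}}{(2j)!}.$$
This map is linear and injective, with $\nu_j=2j$. So the general value of $S$ is of order $p^2\log(p+1)$.

Put $w_1=1$ and $w_{j+1}=w_j/(j!\,c_j)$. Then $w\in\Theta$, and all terms of $f_w$ except the last vanish. Therefore, on $[0,1]$,
$$|f_w(t)|\le w_p\le\prod_{j<p}\frac{4^j}{j!}\le\exp\big(-\tfrac12p^2\log p+Cp^2\big).\qquad∎$$
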